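# When Can One Correction Serve Every Loss? A Three-Halves Law for Weak-to-Strong Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Guo and Kong correct a strong, miscalibrated model using a calibrated helper and a predictor of the strong model's mean output. Their Gradient Shift is optimal, but each loss needs its own version. We ask when a single rule can help under several losses, and show that the helper and predictor must disagree substantially. For cross entropy and quadratic loss, we find the threshold for every vocabulary size, up to factors depending only on that size. Below it, every rule that changes any forecast can increase one of the two losses. For the class of all smooth proper losses with jointly convex divergence, the answer is exact: a common improvement exists if and only if there are two outcomes and an explicit inequality holds. For an event of small probability $b$, the critical mean forecast is asymptotically $b^{3/2}$. Well past this threshold, serving every loss forfeits $\frac12 b\log(1/b)+O(b)$ of the optimal cross-entropy gain.

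## 1 Introduction

A weak but calibrated model can improve a stronger one without labels. Lu, Guo and Kong (2026) prove a one-shot version of this principle. A *helper* reports the true outcome distribution $b$, a *predictor* reports the mean forecast $a$ of a *target* model, and a rule corrects the target's current forecast. For a proper loss with jointly convex Bregman divergence $D_G$, their Gradient Shift guarantees the optimal gain $D_G(b,a)$.

The shift is additive under quadratic loss and multiplicative under cross entropy, and they propose a hybrid of the two. A forecast, however, is issued once and may be scored in many ways. Can any hybrid keep a guarantee under both losses? Can one rule serve the whole class?

One might expect a small enough step toward the helper to be harmless. In fact, small biases are the ones that cannot be corrected. When $b-a$ is small, each loss tolerates only corrections close to its own shift direction, and these directions differ. A common correction becomes possible only when the bias is large enough to pay for the mismatch.

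**Contributions.**

1. **A threshold for every vocabulary.** We give an explicit index of disagreement. When it is small, only the identity is safe under both quadratic loss and cross entropy. When it is large, one rule improves both (Theorem 4.1).
2. **An exact answer for the whole class.** We determine all pairs $(a,b)$ for which one rule improves every jointly convex loss, and construct the rule (Theorem 4.2).
3. **The price of not knowing the loss.** For rare events, we compute the best cross-entropy gain of such a rule up to $O(b)$ (Theorem 4.3).

### 1.1 Related Work

**Label-free correction.** Kull and Flach (2015) adjust classifiers to known class frequencies and observe that the adjustment for one loss can increase another. Heiser, Allikivi and Kull (2019) give an adjustment for each proper loss. Kong, Song, Wang and Wu (2026) characterize when a calibrated reference permits improvement under a chosen loss. These works know the distribution of the forecasts. We know only its mean, as in Lu, Guo and Kong (2026), and our impossibility results cover all rules.

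**Guarantees across losses.** Omniprediction (Gopalan et al., 2022), U-calibration (Kleinberg et al., 2023) and proper calibeating (Foster and Hart, 2026) serve many losses by using observed outcomes. The closest label-free work is by Mohri, Schneider and Wu (2025). They prove impossibility and rigidity results for coherence mechanisms that must improve a family of divergences. Under our moment constraints, both possibility and impossibility occur, and we locate the boundary.

**Robust aggregation.** The worst-case viewpoint follows Arieli, Babichenko and Smorodinsky (2018). Our impossibility proofs use dual certificates, in the spirit of the no-arbitrage argument of Kong et al. (2026).

## 2 Setup and Problem Statement

Let $\Delta$ be the simplex on $n\ge2$ tokens, with interior $\Delta^\circ$ and vertices $e_y$. Condition on the helper's report $b$ and the predictor's report $a$, where $a\ne b$ lie in $\Delta^\circ$. Write $\delta=b-a$. Vector inequalities are coordinatewise.

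Let $P\in\Delta^\circ$ be the target's forecast and $Y$ the outcome. Following Lu, Guo and Kong, a law of $(P,Y)$ is *admissible* if
$$\mathbb E[P]=a,\qquad \mathbb E[e_Y]=b.$$
We take laws to be finitely supported. Our positive results come from pointwise inequalities, so they also hold without this restriction.

**Definition 2.1.** A *rule* is any map $f:\Delta^\circ\to\Delta$, possibly depending on $(a,b)$. Its guaranteed gain is
$$\Gamma_\ell(f)=\inf_{\text{admissible laws}}\mathbb E\big[\ell(P,Y)-\ell(f(P),Y)\big].$$
The rule is *safe* for $\ell$ if $\Gamma_\ell(f)\ge0$, and *improves* $\ell$ if $\Gamma_\ell(f)>0$.

We write $\Gamma_{\rm q}$ for quadratic loss $\frac12\|p-e_y\|^2$ and $\Gamma_{\rm ce}$ for cross entropy $-\log p_y$. Losses extend to the boundary by lower limits.

Let $\mathcal J$ be the class of proper losses whose generator $G$ is $C^3$ on $\Delta^\circ$, has positive definite Hessian, and has jointly convex Bregman divergence. It contains both losses above and the power losses between them.

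For $n=2$, we identify a forecast with the probability of $Y=1$ and label the outcomes so that $a<b$. Then $\partial_p\ell(p,y)=(p-y)G''(p)$. Joint convexity is equivalent to concavity of $1/G''$ (Bauschke and Borwein, 2001).

## 3 Loss-Agnostic Rules

In this section $n=2$. For $\omega,\sigma>0$, let
$$F(\omega,\sigma)=1+\max\Big\{\frac1\omega,\ \sigma+\frac\sigma\omega\Big\}-\frac\omega\sigma .$$

**Definition 3.1 (Critical flow).** Suppose $F(\omega,\sigma)=0$. If the maximum equals $1/\omega$ (*Case I*), put $U(o)=1+1/\omega$. Otherwise (*Case II*), put $U(o)=1+\sigma+\sigma/o$. Let
$$V(o)=\begin{cases}1+(U(\sigma)-1)\,o/\sigma,&0\le o\le\sigma,\\ U(o),&o\ge\sigma.\end{cases}$$
The *critical flow* moves every forecast for a fixed time along $\dot p=(1-p)\,V\big(p/(1-p)\big)$.

Far from the threshold, a simpler rule suffices.

**Definition 3.2 (Clipped affine rule).** With $\epsilon=1/50$, $\tau=\epsilon\sqrt b$ and $K=\tau b/a$, let
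$$f_{\rm clip}(p)=\max\big\{p,\ \min\{\epsilon b+Kp,\ \tau\}\big\}.$$

### 3.1 Example: The Existing Hybrid

The binary hybrid rule of Lu, Guo and Kong is $f(p)=1-(1-p)\frac{1-b}{1-a}$. Take $a=0.4$ and $b=0.5$, and let $(P,Y)$ be $(0.7,1)$ or $(0.1,0)$ with equal probability. The corrected forecasts are $0.75$ and $0.25$. The quadratic gain is $-1/80$, and the cross-entropy gain is $\frac12\log\frac{25}{28}<0$.

The hybrid can therefore increase both losses. This contradicts its binary optimality, asserted in the corollary to their main theorem (February 2026 version). The proof there treats $Y$ as independent of $P$. The example does not affect the Gradient Shift guarantee.

## 4 Theoretical Guarantees

Put $d_z=\max_y\delta_y-\delta_z$. We measure additive and multiplicative disagreement by
$$A=\sum_y\frac{(a_y-b_y)_+^2}{b_y}+\max_z\min\Big\{d_z,\frac{d_z^2}{(1-a_z)^2}\Big\},\qquad M=\max_y\max\Big\{\frac{b_y^2}{a_y^2},\frac{a_y}{b_y}\Big\}.$$

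**Theorem 4.1 (Two losses, any vocabulary).** Let $c=10^{-6}$.

1. If $AM\le c^2$, only the identity is safe for both quadratic loss and cross entropy. More precisely, every other rule satisfies
$$\Gamma_{\rm q}(f)+\kappa\,\Gamma_{\rm ce}(f)<0\qquad\text{for all }\kappa\in[A/c,\ c/M].$$
2. If $AM\ge400n^2$, some rule improves both losses.

For example, let one token have helper probability $\beta\le1/2$ and predicted probability $\alpha\le\beta/2$. With one other token, the threshold is $\alpha\asymp\beta^{3/2}$. With two other tokens sharing the remaining mass equally, it is $\alpha\asymp\beta^2$.

**Theorem 4.2 (All jointly convex losses).** Some rule improves every loss in $\mathcal J$ if and only if $n=2$ and
$$a(1-b)\big[a(1-b)-(b-a)^2\big]<(b-a)^3\max\{b,1-b\}.\tag{1}$$
In that case a critical flow does so. If $n\ge3$, or if (1) is strictly reversed, only the identity is safe for all of $\mathcal J$.

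The critical value of $a$ is $1/4$ when $b=1/2$, and $(1+o(1))b^{3/2}$ as $b\to0$. For instance, (1) is strictly reversed at $b=10^{-4}$ and $a=10^{-6}$. Even this hundredfold underestimate admits no correction that is safe for all of $\mathcal J$.

**Theorem 4.3 (The price of serving every loss).** Let $n=2$, $b\le1/2$ and $a\le b^{3/2}/2500$. Then $f_{\rm clip}$ improves every loss in $\mathcal J$, and
$$\Gamma_{\rm ce}(f_{\rm clip})\ge b\log(b^{3/2}/a)-6b.$$
Conversely, every rule that is safe for quadratic loss satisfies $\Gamma_{\rm ce}(f)\le b\log(b^{3/2}/a)+2b$.

The unconstrained optimum is $\mathrm{KL}(b\|a)=b\log(b/a)+O(b)$. Up to $O(b)$, the price is therefore half the entropy of the helper's report.

**Proof Sketch.** For impossibility, we build one admissible law for each of two losses, so that the first-order gains of every rule cancel. For possibility in Theorem 4.1, one direction buys quadratic gain with cross entropy at a rate of order $A$. Another makes the opposite trade at a rate of order $M$. They combine profitably once the product of the rates exceeds one. For the exact threshold, we trap the critical flow between two bounds whose expectations depend only on $a$ and $b$. Appendix A contains the full proofs.

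## 5 Discussion

**Limitations.** The constants in Theorem 4.1 are not optimized, and we do not determine the best dependence on $n$. Its impossibility half has no such dependence. All results are worst-case statements about one prediction, so they do not dispute the hybrid's empirical performance.

**Broader Impact.** When only the mean forecast is known, a label-free correction of moderate bias must commit to a loss. Randomizing does not avoid this. The losses in our impossibility proofs are convex in the forecast, so a randomized rule does no better than its mean.

## 6 Impact Statement

The model was introduced to study jailbreaking. This paper concerns its mathematics and involves no experiments or attacks on language models. The results apply equally to adjusting any classifier to a known base rate.

## A Omitted Proofs

We build laws from components. A component with forecast $p$, mass $\nu$ and *residual* $s\in\mathbf 1^\perp$ gives probability $\nu p_y+s_y$ to $(p,y)$. Components with nonnegative probabilities form an admissible law exactly when $\sum\nu p=a$ and $\sum s=\delta$. A component is *calibrated* if $s=0$.

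### A.1 Proof of Theorem 4.1, Part 1

Fix $\kappa>0$. An *atom* is a triple $(p,s,\nu)$ with $p\in\Delta$, $s\in\mathbf 1^\perp$, $\nu\ge0$ and $\nu p+s\ge0$. Its partner at the same forecast has residual and mass
$$r_y=-\frac{p_y(s_y-\langle p,s\rangle)}\kappa,\qquad \nu'=\frac{\max_ys_y-\langle p,s\rangle}\kappa .$$
Thus $r\in\mathbf 1^\perp$ and $\nu'p+r\ge0$.

A *gadget* is a finite family of atoms. Its *residuals* are $(\sum s,\sum r)$, and its two *costs* are $\sum\nu p$ and $\sum\nu'p$. Gadgets can be added and scaled by nonnegative numbers.

**Lemma A.1.** Suppose a gadget has residuals $(\delta,\delta)$ and both costs strictly below $a$. Then $\Gamma_{\rm q}(f)+\kappa\Gamma_{\rm ce}(f)<0$ for every rule other than the identity.

*Proof.* We first move the atoms into $\Delta^\circ$. The pairs $(s,r)$ of interior atoms span $\mathbf 1^\perp\times\mathbf 1^\perp$. Indeed, a pair $(\lambda,\mu)$ in this space that annihilates them satisfies $\kappa\lambda=(\operatorname{diag}p-pp^\top)\mu$ for all interior $p$. Letting $p$ approach a vertex gives $\lambda=0$, and uniform $p$ then gives $\mu=0$.

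Replace each $p$ by $(1-t)p+t\mathbf 1/n$ and each $\nu$ by $\nu/(1-t)$. Residuals and costs change by $O(t)$. At a fixed interior forecast, every $s$ is available at cost $O(\|s\|)$. By the spanning property, finitely many more atoms restore the residuals at cost $O(t)$. For small $t$, both costs remain strictly below $a$.

Use the atoms in a first law and their partners in a second. Put $v(p)=f(p)-p$. By convexity of the losses, an atom contributes at most $\langle s,v(p)\rangle$ to the quadratic gain. Its partner contributes at most
$$\sum_y r_y\,v_y(p)/p_y=-\langle s,v(p)\rangle/\kappa$$
to the cross-entropy gain. These bounds cancel in $\Gamma_{\rm q}+\kappa\Gamma_{\rm ce}$.

In each law, the unused part of $a$ is strictly positive. Fill it with two calibrated components, one at a forecast that $f$ changes. By strict propriety, their total gain is negative. ∎

**Lemma A.2.** Let $\kappa\le1/16$ and $i,j\ne z$. Let $0<x\le1/4$, and let $q\in\Delta$ satisfy $q_z=\max_y q_y$. The following gadgets exist.

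| Gadget | Residuals | First cost at most | Second cost at most |
|---|---|---|---|
| G1 | $(q-e_j,\,0)$ | $(1+24x)e_j+(5/x)e_z$ | $(20x/\kappa)(e_j+e_z)$ |
| G2 | $(e_i-e_z,\,0)$ | $(2/\kappa)e_z$ | the same |
| G3 | $(e_i-e_z,\,0)$ | $60\kappa^{-1/2}(e_j+e_z)$ | the same |
| G4 | $(0,\,e_z-e_j)$ | $6\kappa e_j+3e_z$ | $(1+6\kappa)e_j+3e_z$ |
| G5 | $(0,\,e_i-e_z)$ | $2\kappa^{1/2}e_i+3\kappa^{-1/2}e_z$ | the same |

*Proof.* Let $[j\to z;t;\varepsilon]$ be the atom with $p=te_j+(1-t)e_z$, $s=\varepsilon(e_z-e_j)$ and $\nu=\varepsilon/t$. Its partner has
$$r=2t(1-t)\varepsilon\,(e_j-e_z)/\kappa,\qquad \nu'=2t\varepsilon/\kappa.$$

*G1.* Put $g=1+q_z-q_j\in[1,2]$ and $\beta=2x(1-x)g/(1-2x)^2\le12x$. Take the atom
$$p=xe_j+(1-x)e_z,\qquad s=q-e_j+\beta(e_z-e_j),\qquad \nu=(1+\beta)/x.$$
Since $s_z=\max_y s_y$, it has $\nu'=x(g+2\beta)/\kappa\le8x/\kappa$ and $r=\beta(e_j-e_z)/(2\kappa)$. Add $[z\to j;\frac12;\beta]$, which cancels $r$ and has masses $\nu=2\beta$ and $\nu'=\beta/\kappa$.

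*G2.* Take $[z\to i;1;1]$.

*G3.* Write $e_i-e_z=2\big(\frac12(e_i+e_j)-e_z\big)+(e_z-e_j)$. Apply G1 with $x=\sqrt\kappa$ to each term, exchanging the roles of $j$ and $z$ in the first. Each of the three copies costs at most $20\kappa^{-1/2}(e_j+e_z)$.

*G4.* Take $[z\to j;\frac12;\varepsilon]$ and $[j\to z;\kappa;\varepsilon]$, with $\varepsilon=2\kappa/(1-2\kappa)^2\le2\kappa(1+5\kappa)\le3\kappa$.

*G5.* Take $[i\to z;\sqrt\kappa;\varepsilon]$ and $[z\to i;1;\varepsilon]$, with $\varepsilon=\sqrt\kappa/(2-2\sqrt\kappa)\le\sqrt\kappa$.

Summing over the atoms gives the table. ∎

Now let $\eta=10^{-3}$ and assume $A\le\eta^2\kappa$ and $\kappa M\le\eta^2$. Since $M\ge1$, we have $\kappa\le\eta^2$. Let $m=\min(a,b)$, let $\delta^\pm$ be the positive and negative parts of $\delta$, and let $T=\sum_y\delta_y^-$. Then $a=m+\delta^-$. Cauchy–Schwarz and the definitions of $A$ and $M$ give
$$T^2\le\sum_y\frac{(\delta_y^-)^2}{m_y}\le\eta^2\kappa,\qquad \kappa\,\delta^-\le\eta^2m,\qquad \sqrt\kappa\,\delta^+\le\eta m.\tag{2}$$
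Fix a token $z$.

**Step 1: The second residual.** Write
$$\delta=\sum_{j\ne z}\delta_j^-(e_z-e_j)+\sum_{i\ne z}\delta_i^+(e_i-e_z).$$
Gadgets G4 and G5 give residuals $(0,\delta)$. By (2), the first cost is at most $6\eta(m+e_z)$, and the second is at most $\delta^-+6\eta(m+e_z)$.

**Step 2: Splitting the first residual.** Let $i^*$ maximize $\delta_i$. Obtain $q$ from $\delta^+/T$ by swapping coordinates $z$ and $i^*$. Then $q_z=\max_y q_y$ and
$$\delta^+/T-q=(\delta_{i^*}-\delta_z^+)(e_{i^*}-e_z)/T.$$
Substitute this into the terms $j\ne z$ of $\delta=\sum_j\delta_j^-(\delta^+/T-e_j)$. We obtain
$$\delta=\sum_{j\ne z}\delta_j^-(q-e_j)+\sum_{i\ne z}\varepsilon_i(e_i-e_z),\tag{3}$$
where $\varepsilon_i\ge0$ and $\sum_i\varepsilon_i\le\delta_z^-+\delta_{i^*}-\delta_z^+=d_z$.

For the nonzero terms of the first sum, use G1 with $x_j=\min\{1/4,\ \eta\kappa m_j/\delta_j^-\}$. By (2), $\sum_j\delta_j^-/x_j\le4T+\eta\le2\eta$. The costs are therefore at most $\delta^-+20\eta(m+e_z)$ and $20\eta(m+e_z)$.

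**Step 3: The second sum in (3).** If $d_z\le\eta\kappa$, use G2, at costs at most $2\eta e_z$.

Otherwise $d_z>A$, so the definition of $A$ forces $d_z\le\eta\sqrt\kappa\,(1-a_z)$. Hence $1-a_z>\sqrt\kappa\ge2T$, and
$$\sum_{j\ne z}m_j\ge1-a_z-T\ge(1-a_z)/2.$$
Use G3, averaged over $j\ne z$ with weights proportional to $m_j$. Both costs are at most
$$60\,d_z\kappa^{-1/2}\Big(e_z+\frac{2m}{1-a_z}\Big)\le120\eta(m+e_z).$$

**Step 4: Averaging.** Together, these gadgets have residuals $(\delta,\delta)$ and both costs at most $\delta^-+146\eta(m+e_z)$. Average over $z$ with weights $m_z/(1-T)\le2m_z$. Both costs are then at most $\delta^-+438\eta m<a$, so Lemma A.1 applies. ∎

### A.2 Proof of Theorem 4.1, Part 2

Let $v:\Delta^\circ\to\mathbf 1^\perp$ be bounded. Say that $v$ has *rates* $(g,g')$ if there is a bounded function $\varphi(p,y)\le v_y(p)/p_y$ such that every admissible law satisfies
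$$\mathbb E\langle v(P),e_Y-P\rangle\ge g,\qquad \mathbb E\,\varphi(P,Y)\ge g'.$$
Rates add under nonnegative combinations. For small $t>0$, the map $f(p)=p+tv(p)$ is a rule with $\Gamma_{\rm q}(f)\ge tg-O(t^2)$ and $\Gamma_{\rm ce}(f)\ge tg'-O(t^2)$. It therefore suffices to make both rates positive.

**Step 1: Two fields.** Write $I_j=\mathbf 1\{y=j\}$. For $L>0$, let $D_j^L(p)=\min\{1,Lp_j\}(\mathbf 1/n-e_j)$. Then
$$\langle D_j^L,e_y-p\rangle=\min\{1,Lp_j\}(p_j-I_j)\ge p_j-I_j-\frac1{4L},\qquad \frac{(D_j^L)_y}{p_y}\ge\frac{\min\{1,Lp_j\}}n-LI_j.$$

For $L\ge1$, choose $h\le1$ so that the numbers $w_y=\min\{Lp_y,h\}$ sum to one. Let $E_i^L(p)=e_i-w$. We have
$$w_y-\langle w,p\rangle\le\sum_kp_k(h-w_k)\le\sum_{k:\,w_k=Lp_k}p_k\le1/L.$$
Consequently,
$$\langle E_i^L,e_y-p\rangle\ge I_i-p_i-1/L,\qquad (E_i^L)_y/p_y\ge-L.$$

**Step 2: Buying quadratic gain.** If $\delta_j<0$, then $D_j^L$ with $L=1/(2|\delta_j|)$ has rates $\big(|\delta_j|/2,\ -b_j/(2|\delta_j|)\big)$. These rescale to $(\delta_j^2/b_j,\,-1)$.

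If $d=d_z>0$, let $i$ maximize $\delta_i$, and put $u=1-a_z$ and $L=1+5u/d$. Use $e_i-e_z$ when $p_z\ge1/2$, and $E_i^L+D_z^L$ otherwise. Markov's inequality gives $\Pr[P_z<1/2]\le2u$. The rates are thus at least
$$d-2u\cdot\frac5{4L}\ge\frac d2\qquad\text{and}\qquad-2-4u(L-1)=-2-\frac{20u^2}d.$$
After rescaling, they are at least $\big(\min\{d,d^2/u^2\}/44,\,-1\big)$.

Since $A$ has at most $n$ nonzero summands, some field $v_1$ has rates $(A/(44n),\,-1)$.

**Step 3: Buying cross-entropy gain.** We have $A\le M+2\le3M$, so the hypothesis gives $M\ge11n$.

Suppose $M=(b_i/a_i)^2$. Put $L=b_i/(4a_i)\ge1$ and $v=\min\{p_i,1/L\}E_i^L$. Then
$$\langle v,e_y-p\rangle\ge-2p_i/L,\qquad v_y/p_y\ge I_i\min\{1,1/(Lp_i)\}-Lp_i\ge I_i-2Lp_i.$$
The rates are $(-8a_i^2/b_i,\ b_i/2)$, which rescale to $(-1,\ M/16)$.

Suppose instead that $M=a_j/b_j$. Then $D_j^1$ has rates $(-b_j/4,\ a_j/n-b_j)$, which rescale to $(-1,\ 4M/n-4)$.

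In both cases, some field $v_2$ has rates $(-1,\ M/(8n))$. Since $AM>352n^2$, we can choose $\theta$ with $8n/M<\theta<A/(44n)$. Both rates of $v_1+\theta v_2$ are positive. ∎

### A.3 Proof of Theorem 4.2

**Lemma A.3.** Let $F(\omega,\sigma)=0$, and let $V$ be as in Definition 3.1. For every positive concave $H$ on $(0,\infty)$, there is a nonincreasing affine function $\lambda$ with $\lambda(0)>0$, $\lambda(\omega)\ge0$ and
$$\lambda(o)\le\frac{V(o)}{H(o)}\le\lambda(-1)+\sigma\lambda(\omega)\Big(1+\frac1o\Big)\qquad\text{for all }o>0.\tag{4}$$

*Proof.* Put $R=\omega/\sigma$ and $x=o/\omega$, so that $o/\sigma=Rx$. If $\omega\le1$, then $R\ge1+1/\omega\ge2$. If $\omega\ge1$, then $R\ge1+\sigma+1/R\ge1+2/R$. So $R\ge2$ in either case.

The function $H$ is nondecreasing and $H(o)/o$ is nonincreasing. Extend $H$ continuously to $0$. The claim is invariant under rescaling $H$.

**Case I: $U\equiv R=1+1/\omega$.** Let $o_0$ maximize $H(o)/(\sigma+o)$ on $[0,\sigma]$, and rescale so that $H(o_0)=1$. Put $t=o_0/\sigma$ and $\lambda(o)=1+t-x$.

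The right side of (4) is at least $R+o_0/o$. For $o\ge o_0$, we have $V/H\le R$. For $o<o_0$, we have $V/H\le V(o)\,o_0/o\le R-1+o_0/o$. This proves the upper bound.

For the lower bound we may assume $\lambda(o)\ge0$. Define
$$Q_1=(1-x/2)(1+Rx),\qquad Q_2=Rx(2-x).$$
We have $Q_1\le(2R+1)^2/(8R)\le R$ and $Q_2\le R$. When $Rx\le1$, both are at most $1+Rx\le V$. Hence $Q_1,Q_2\le V$ everywhere.

If $o_0<\sigma$, the concave function $H(o)-(\sigma+o)/(\sigma+o_0)$ has a local, hence global, maximum of zero at $o_0$. Thus $\lambda H\le(1+t-x)(1+Rx)/(1+t)\le Q_1$.

If $o_0=\sigma$, then $\theta=\sigma H'(\sigma-)$ lies in $[1/2,1]$, and $H\le1-\theta+\theta Rx$. Thus $\lambda H\le(2-2\theta)Q_1+(2\theta-1)Q_2\le V$.

**Case II: $R=1+\sigma+1/R$.** Here $\sigma\ge1/2$ and $V=U\min\{1,o/\sigma\}$. Rescale so that $H(\sigma)=1$. For some $\theta\in[0,1]$,
$$\min\{1,o/\sigma\}\le H(o)\le\bar H(o):=1-\theta+\theta Rx.$$
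Put $k=\theta+\theta^2/R^2$, $\xi=x-1$ and $\lambda(o)=1-k\xi$. The upper bound follows from $V/H\le U$, $\lambda(\omega)=1$ and $\lambda(-1)\ge1$.

For $o\le\sigma$, the ratio $V/\bar H$ of two affine functions is monotone. Therefore
$$V/H\ge\min\{1/(1-\theta),\ 2+\sigma\}\ge1+k\ge\lambda(o).$$

For $o\ge\sigma$, we may assume $t:=k\xi\le1$. Expanding gives
$$\lambda\bar H=R-\frac{\theta^2\xi}R-\Big[Rk\theta\xi^2+(1-\theta)(R-1)(1-t)\Big].$$
Since $R\theta\ge k$ and $R\ge2$, the bracket is at least
$$t^2+(1-\theta)(1-t)\ge(1-\theta)-\frac{(1-\theta)^2}4\ge\frac{1-\theta^2}2\ge\frac{1-\theta^2}R.$$
Also, $\theta^2\xi+1-\theta^2\ge\min\{\xi,1\}\ge\xi/(1+\xi)$. Hence
$$\lambda H\le R-\frac{\xi}{R(1+\xi)}=U(o)=V(o).\qquad∎$$

For $n=2$, put $\omega^*=a/\delta$ and $\sigma^*=\delta/(1-b)$. This is a homeomorphism from $\{0<a<b<1\}$ onto $(0,\infty)^2$. Multiplying by $\delta^2a(1-b)$ shows that $F(\omega^*,\sigma^*)>0$ is equivalent to (1).

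**Step 1: Achievability.** Suppose $F(\omega^*,\sigma^*)>0$. Increase the first argument slightly, then decrease the second until $F$ vanishes. This gives $\omega>\omega^*$ and $\sigma<\sigma^*$ with $F(\omega,\sigma)=0$.

Fix a loss in $\mathcal J$, and write $o=p/(1-p)$. The function $H(o)=(1+o)/G''(o/(1+o))$ is a perspective of $1/G''$, so it is positive and concave. Take $\lambda(o)=\alpha-\beta o$ from Lemma A.3. Applying (4) separately for $y=1$ and $y=0$ gives
$$\frac{V(o)}{H(o)}(y-p)\ge\alpha y-(\alpha+\beta)p-\sigma\lambda(\omega)(1-y).\tag{5}$$
The left side is the rate at which the critical flow reduces the loss.

The flow's vector field is Lipschitz on $[0,1]$, nonnegative, and zero at $1$. It therefore preserves $(0,1)$. If $B$ is its maximum, the mean forecast $a'$ at time $t$ lies in $[a,a+Bt]$.

Choose $t_0>0$ so that every $a'\in[a,a+Bt_0]$ satisfies $a'<b$ and
$$\omega':=\frac{a'}{b-a'}<\omega,\qquad \sigma':=\frac{b-a'}{1-b}>\sigma.$$
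This choice depends on neither the loss nor the law. Since $\lambda(\omega')>0$, the expectation of the right side of (5) is
$$(b-a')\Big[\lambda(\omega')-\frac\sigma{\sigma'}\lambda(\omega)\Big]\ge(b-a')\,\lambda(\omega')\Big(1-\frac\sigma{\sigma'}\Big)>0.$$
By compactness, it is bounded away from zero. Integrating over $[0,t_0]$ shows that this one rule improves every loss in $\mathcal J$.

**Step 2: Binary impossibility.** Suppose $F(\omega^*,\sigma^*)<0$. Consider
$$\ell^0(p,y)=-p-(1-y)\log(1-p),\qquad \ell^1(p,y)=p-y\log p.$$
They have $1/G''=1-p$ and $1/G''=p$, so they lie in $\mathcal J$. Both are convex in $p$. Choose $\omega<\omega^*$ and $\mu>0$ with
$$\max\{1/\omega,\ \sigma^*(1+1/\omega)\}<1/\mu<\omega/\sigma^*-1.\tag{6}$$

Measure all masses in units of $\delta$. The budget $(\mathbb EP,\ \mathbb E[1-P])$ is then $(\omega^*,\ 1+1/\sigma^*)$, and residuals must sum to $1$. At odds $o$, a residual $\varepsilon>0$ is obtained with $Y=1$ at cost $\varepsilon(o,1)$. A residual $-\varepsilon$ is obtained with $Y=0$ at cost $\varepsilon(1,1/o)$.

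For small $t>0$, put $\kappa=\mu\omega-(1+\mu)t$ and assign these residuals:

| | At odds $t$ | At odds $\omega$ | Cost as $t\to0$ |
|---|---|---|---|
| Law 0 | $1+\mu$ | $-\mu$ | $(\mu,\ 1+\mu+\mu/\omega)$ |
| Law 1 | $-(1+\mu)t/\kappa$ | $\mu\omega/\kappa$ | $(\omega,\ 1+(1+1/\mu)/\omega)$ |

By (6), both costs are strictly below the budget for small $t$. At each forecast, the residuals $s$ and $r$ of the two laws satisfy $s/(1-p)+\kappa r/p=0$. The first-order bounds on the gains therefore cancel. Filling the budgets with calibrated components, as in Lemma A.1, gives $\Gamma_{\ell^0}(f)+\kappa\Gamma_{\ell^1}(f)<0$ unless $f$ is the identity.

**Step 3: The boundary.** For a fixed map $f$, mixing laws shows that $\Gamma_\ell(f)$ is a convex function of $(a,b)\in(0,1)^2$, with values in $[-\infty,\infty)$. If it is positive somewhere, it is finite and continuous. A rule improving $\ell^0$ and $\ell^1$ where $F=0$ would thus still do so after a small decrease in $\sigma^*$. This contradicts Step 2.

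**Step 4: Three or more tokens.** Let $f(p)=p+v(p)$ be safe for all of $\mathcal J$. This class contains every positive definite quadratic loss. Passing to rank-one limits, every $u\in\mathbb R^n$ and every admissible law satisfy
$$\mathbb E\Big[\langle u,v(P)\rangle\langle u,e_Y-P\rangle-\tfrac12\langle u,v(P)\rangle^2\Big]\ge0.\tag{7}$$

Given $p,p'\in\Delta^\circ$, place components of small mass at them, with residuals $s$ and $-s$. Put the rest of $a$ into one component with residual $\delta$. This law is admissible for all sufficiently small $s\in\mathbf 1^\perp$.

Taking $s=0$ and $u\perp\delta$ in (7) gives $\langle u,v(p)\rangle=0$. Hence $v(p)=\phi(p)\delta$ for a scalar function $\phi$.

Since $n\ge3$, we can take a small $s\ne0$ orthogonal to both $\mathbf 1$ and $\delta$. With $u=s+t\delta$, the left side of (7) is
$$t\,\|\delta\|^2\|s\|^2\big(\phi(p)-\phi(p')\big)+O(t^2).$$
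Both signs of $t$ are allowed, so $\phi$ is constant. The only translation mapping $\Delta^\circ$ into $\Delta$ is zero. ∎

### A.4 Proof of Theorem 4.3

**Step 1: Improvement for every loss.** Write $f=f_{\rm clip}(p)$, $w=G''$ and $\mu=\epsilon b\,w(\epsilon b)$. Since $1/w$ is positive and concave, $xw(x)$ is nondecreasing and $(1-x)w(x)$ is nonincreasing. The hypothesis gives $K\ge50$ and $\Pr[P>\tau/2]\le2a/\tau\le2\epsilon b$.

When $Y=1$, the gain is nonnegative. If also $p\le\tau/2$, then $\max\{2p,\epsilon b\}\le f\le\tau$, and the gain is
$$\int_p^f(1-x)w(x)\,dx\ge(f-p)(1-f)w(f)\ge\frac{fw(f)}4\ge\frac\mu4.$$
These outcomes contribute at least $(1-2\epsilon)\mu b/4=0.24\,\mu b$.

When $Y=0$, the loss increases only if $p<\tau$, and then by
$$\int_p^fxw(x)\,dx\le f^2w(f)\le2f^2w(\epsilon b)\le4\big(\epsilon^2b^2+\tau Kp\big)w(\epsilon b).$$
Since $\tau Ka=\epsilon^2b^2$, the expected increase is at most $8\epsilon\mu b=0.16\,\mu b$. The net gain is at least $0.08\,\mu b>0$.

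**Step 2: The cross-entropy gain.** Here $\mu\le2$, so the outcomes $Y=0$ cost at most $b$. For all $p$,
$$\log(f/p)\ge\log\min\{K,\tau/p\}\ge\log K-Kp/\tau.$$
The outcomes $Y=1$ therefore contribute at least $b\log K-b$. As $K=b^{3/2}/(50a)$ and $2+\log50<6$, the lower bound follows.

**Step 3: The converse.** Let $f$ be safe for quadratic loss. Put $p_1=a/(2b)$ and $p_0=a/(2(1-b))$. Let $P=p_1$ with probability $b$, and $P=p_0$ otherwise.

First let $Y=0$ at $p_1$, and let $Y$ have mean $b/(1-b)$ at $p_0$. This law is admissible, so
$$0\le b\big(p_1^2-f(p_1)^2\big)+(1-b)\Big(\frac b{1-b}-p_0\Big)^2\le b\big(p_1^2-f(p_1)^2\big)+2b^2.$$
Hence $f(p_1)\le\sqrt{3b}$.

Now let $Y=1$ exactly when $P=p_1$. This law is also admissible, and gives
$$\Gamma_{\rm ce}(f)\le b\log\frac{\sqrt{3b}}{p_1}-(1-b)\log(1-p_0)\le b\log\frac{b^{3/2}}a+b\log(2\sqrt3)+a\le b\log\frac{b^{3/2}}a+2b.\qquad∎$$
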